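# Low-rank Optimal Transport: Balanced Local Minima Are Rate-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (LOT) replaces the linear program of optimal transport (OT) by a smaller, nonconvex problem, which is solved by local descent. Its approximation theory, however, concerns the global minimum, which is NP-hard to compute. We study all local minima, for the squared Euclidean cost on $\mathbb R^d$. For any two measures with continuous densities and finite second moments, the cost of every local minimum converges to the OT cost as the largest block weight tends to zero. For densities bounded above and below on convex bodies, every local minimum of rank $r$ with weights $O(1/r)$ is within $O(r^{-2/d})$ of the OT cost. Its excess cost is then within a constant factor of that of the best rank-$r$ coupling. Both results hold for all second-order stationary points. Examples show that the conclusions fail for first-order stationary points, for unbalanced weights and for singular measures.

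## 1 Introduction

Optimal transport is a standard way of matching two datasets, but a coupling between two sets of $n$ points has $n^2$ entries. Low-rank methods (Forrow et al., 2019; Scetbon et al., 2021) split each measure into $r$ blocks and couple corresponding blocks independently. For the squared Euclidean cost, an iteration then takes time linear in $n$.

**Low-rank solvers are local methods.** The price of this saving is nonconvexity. The mirror descent scheme of Scetbon et al. (2021) is only guaranteed to approach stationarity. Scetbon and Cuturi (2022) bound the difference between OT and the *global* minimum of LOT, and show that LOT contains $k$-means. In their experiments, different initializations end at nearly the same cost, sometimes after lingering near a bad point. They take this as evidence that only good local minima attract the algorithm, and leave the study of local minima to future work.

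**Existing guarantees.** Schmidt et al. (2026) reduce LOT to clustering. For kernel costs they obtain the approximation factor $1+\gamma+\sqrt{2\gamma}$ on the total cost, where $\gamma=\mathrm{OT}/\mathrm{LOT}_r$. Their method first solves the full OT problem, and they note that local solvers have no guarantee beyond stationarity. Jawanpuria and Mishra (2026) give an a posteriori certificate based on dual feasibility. To our knowledge, no a priori bound was known for an arbitrary local minimum. A model for such a result is the bound of Mei et al. (2017) on local optima of rank-constrained semidefinite programs.

**One measure versus two.** If the two measures and the two factors coincide, LOT with equal weights is uniform quantization. For that problem, Mérigot et al. (2021) exhibit bad critical points and analyze Lloyd's algorithm from well-separated initial points. Results on its stable critical points have been announced by Figalli, Mérigot and Santambrogio (see Santambrogio's seminar abstract). We claim no novelty for the one-measure case.

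Two measures bring a new obstruction. A block can be long in the source and long in an *orthogonal* direction in the target. Refining such a block gains nothing, however far the coupling is from optimal. For singular measures this produces bad local minima of arbitrarily large rank (Proposition 6). The core of our proof is a volume argument showing that, for measures with densities, such blocks carry little mass.

**Our Contributions.** *(i)* We prove that second-order stationary points with small weights are nearly optimal for OT, for all continuous densities and without any assumption on the supports. *(ii)* We obtain the rate $r^{-2/d}$ on convex supports, in every dimension and without assuming that the densities or the Monge map are smooth. *(iii)* We give a matching lower bound for all rank-$r$ couplings. *(iv)* We transfer the guarantee to large discrete problems. *(v)* We give examples that show why the main hypotheses are needed.

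**Notations.** Throughout, $\mu,\nu$ are probability measures on $\mathbb R^d$ with finite second moments, and $\mathrm{OT}(\mu,\nu)$ is their transport cost for $\|x-y\|_2^2$. When $\mu$ has a density, $T$ is the optimal map (Brenier, 1991). We write $|A|$ for Lebesgue measure and $\mathrm{Unif}(A)$ for the uniform probability on $A$. A convex body is a compact convex set with nonempty interior. Ellipsoids are centered at the origin.

## 2 Background on Factored Couplings

A *factorization* of rank $r$ is a triple $\zeta=(Q,R,g)$. Here $Q=(Q_k)_{k\le r}$ and $R=(R_k)_{k\le r}$ are families of nonnegative measures with
$$\sum_kQ_k=\mu,\qquad\sum_kR_k=\nu,\qquad Q_k(\mathbb R^d)=R_k(\mathbb R^d)=g_k>0 .$$
It defines the coupling $\pi_\zeta\triangleq\sum_kQ_k\otimes R_k/g_k$. For discrete measures this is the usual parameterization $Q\,\mathrm{diag}(1/g)R^T$. Let $a_k$ and $b_k$ be the barycenters of $Q_k$ and $R_k$. Then
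$$\int\|x-y\|_2^2\,d\pi_\zeta=\int\|x\|_2^2\,d\mu+\int\|y\|_2^2\,d\nu-2G(\zeta),\qquad G(\zeta)\triangleq\sum_kg_k\langle a_k,b_k\rangle .\tag{1}$$
The minimum of (1) is $\mathrm{LOT}_r(\mu,\nu)$. We study the excess cost
$$\mathrm{Gap}(\zeta)\triangleq\int\|x-y\|_2^2\,d\pi_\zeta-\mathrm{OT}(\mu,\nu).$$
The distance $\|\zeta-\zeta'\|_1$ is the sum of the total variation norms of all $Q_k-Q'_k$ and $R_k-R'_k$.

**Definition 1.** A factorization is *stationary* if each of $Q$ and $R$ minimizes (1) when the other factor and $g$ are fixed. It is *stable* if
$$\mathrm{Gap}(\zeta')\ge\mathrm{Gap}(\zeta)-o(\|\zeta'-\zeta\|_1^2)$$
as $\zeta'\to\zeta$ among factorizations with the same weights $g$.

Stability is a second-order condition in $(Q,R)$ alone. Every local minimum of (1) is therefore stable, whether $g$ is free, constrained or fixed.

## 3 Excess Cost of Local Minima as a Function of Rank

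Our first result needs very little regularity.

**Assumption A.** Each of $\mu,\nu$ has a density which is locally bounded away from zero on an open set of full mass.

This holds for all continuous densities, including Gaussian mixtures, and for uniform measures on bounded open sets. The supports may be disconnected and $T$ may be discontinuous. The proof is in Appendix C.4.

**Theorem 1.** *Under Assumption A, for every $\varepsilon>0$ there is $\eta=\eta(\mu,\nu,\varepsilon)>0$ such that every stable factorization, of any rank, with $\|g\|_\infty\le\eta$ satisfies $\mathrm{Gap}(\zeta)\le\varepsilon$.*

Since the optimal plan is unique, the couplings $\pi_\zeta$ also converge weakly to it as $\|g\|_\infty\to0$. On convex supports we obtain a rate, proved in Appendix C.5.

**Assumption B.** The measures $\mu,\nu$ are supported on convex bodies $\mathcal X,\mathcal Y$. On these bodies their densities $f_\mu,f_\nu$ each satisfy $\sup f\le\Lambda\inf f$.

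**Theorem 2.** *Under Assumption B there is $C=C(d,\Lambda)$ such that every stable factorization satisfies*
$$\mathrm{Gap}(\zeta)\le C\,\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y)\,\|g\|_\infty^{2/d}.$$
*If $T$ is $L$-Lipschitz on $\mathcal X$, then also*
$$\mathrm{Gap}(\zeta)\le CL\,\mathrm{diam}(\mathcal X)^2\sum_kg_k^{1+2/d}.$$

No factorization has a better rate. See Appendix C.6 for the proof.

**Proposition 1.** *If $\mu,\nu$ have bounded densities, every factorization of rank $r$ satisfies*
$$\mathrm{Gap}(\zeta)\ge c_*\sum_kg_k^{1+2/d}\ge c_*\,r^{-2/d},\qquad c_*\triangleq\frac{d}{\pi e}\big(\|f_\mu\|_\infty\|f_\nu\|_\infty\big)^{-1/d}.$$

Combining the two bounds compares local and global minima.

**Corollary 1.** *Under Assumption B there is $C=C(d,\Lambda,\mathcal X,\mathcal Y)$ such that, for all $r$ and $K\geq1$, every stable factorization of rank $r$ with $\|g\|_\infty\le K/r$ satisfies*
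$$\mathrm{Gap}(\zeta)\le CK^{2/d}\,\big(\mathrm{LOT}_r(\mu,\nu)-\mathrm{OT}(\mu,\nu)\big).$$

**Remark 1.** The cap $g_k\le K/r$ is a linear constraint. The case $K=1$ is the stabilized problem of Scetbon et al. (2021) with $\alpha=1/r$. Without a cap, and for Lipschitz $T$, the excess cost of every local minimum is comparable to $\sum_kg_k^{1+2/d}$. Its quality can then be read from its weights alone.

## 4 Geometry of Stable Factorizations

### 4.1 First- and Second-Order Conditions

A stable factorization consists of two partitions into convex cells. The proof is in Appendix C.1.

**Proposition 2.** *Let $\mu,\nu$ have densities and let $\zeta$ be stable. Then the $a_k$ are pairwise distinct, and so are the $b_k$. There are affine functions $\ell_k$ with gradient $b_k$ and $\ell'_k$ with gradient $a_k$ such that, setting*
$$\varphi\triangleq\max_k\ell_k,\quad\psi\triangleq\max_k\ell'_k,\quad A_k\triangleq\{\varphi=\ell_k\},\quad B_k\triangleq\{\psi=\ell'_k\},$$
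*we have $Q_k=\mu|_{A_k}$ and $R_k=\nu|_{B_k}$. Moreover,*
$$\langle x-x',b_j-b_k\rangle\ge0\qquad(x\in A_j,\ x'\in A_k),\tag{2}$$
$$\mathrm{Gap}(\zeta)\le2\sum_k\int_{A_k}\langle x-a_k,T(x)-b_k\rangle\,d\mu(x).\tag{3}$$

Moving the cells along incompressible flows preserves their weights. This gives the second-order condition, proved in Appendix C.2.

**Proposition 3.** *In the setting of Proposition 2, let $U,U'$ be convex bodies and $m>0$, with*
$$\mu\ge m\,\mathrm{Unif}(U),\qquad\nu\ge m\,\mathrm{Unif}(U').\tag{4}$$
*Write $\mathrm{vol}=|\cdot|/|U|$ and $\mathrm{vol}'=|\cdot|/|U'|$. Let $V,W$ be smooth divergence-free fields, compactly supported in the interiors of $U,U'$. Then, for every $k$,*
$$2\sum_l\frac m{g_l}\Big\langle\int_{A_l}\!V\,d\mathrm{vol},\int_{B_l}\!W\,d\mathrm{vol}'\Big\rangle\le\int(\varphi-\ell_k)\,\mathrm{tr}\big((\nabla V)^2\big)\,d\mathrm{vol}+\int(\psi-\ell'_k)\,\mathrm{tr}\big((\nabla W)^2\big)\,d\mathrm{vol}'.$$

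### 4.2 Long Cells of Small Weight Are Rare

Both theorems rest on the next statement. It is uniform over all pairs of windows $U,U'$, however small or anisotropic. The proof is in Appendix C.3.

**Proposition 4.** *For all $K\ge1$ and $\varepsilon>0$ there is $\eta=\eta(d,K,\varepsilon)>0$ with the following property. Let $\mu,\nu$ have densities and let $\zeta$ be stable. Let $U,U',m$ satisfy (4), and suppose that $|\langle x-x',y-y'\rangle|\le t$ for all $x,x'\in U$ and $y,y'\in U'$. Let $\mathcal K$ be a set of indices $k$ such that*

- *(K1) $g_k\le\eta m$;*
- *(K2) $g_k\le Km\,\mathrm{vol}(A_k\cap U)$ and $g_k\le Km\,\mathrm{vol}'(B_k\cap U')$;*
- *(K3) $a_k\in U+K(U-U)$ and $b_k\in U'+K(U'-U')$;*
- *(K4) $\langle x-x',y-y'\rangle\ge t/K$ for some $x,x'\in A_k\cap U$ and $y,y'\in U'$.*

*Then $\sum_{k\in\mathcal K}g_k\le\varepsilon m$.*

The proof has two parts. Proposition 3 forces $A_k$ and $B_k$ to be almost orthogonal for most $k\in\mathcal K$. Monotonicity (2) and a packing argument then show that long, almost orthogonal pairs occupy little volume.

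For Theorem 1 we use fixed balls as windows. For Theorem 2 we use sections of the Brenier potentials at all scales.

## 5 Discrete Measures

On $n$ points, a local minimum may be locally optimal only at the scale of single points. We therefore ask for minimality in a ball whose radius is arbitrarily small but independent of $n$. The proof is in Appendix C.7.

**Proposition 5.** *Let $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, with all supports in a fixed compact set. Fix $r$, weights $g$ and $\rho>0$. Let $\zeta_n$ be a factorization of $(\mu_n,\nu_n)$ with weights $g$. Suppose that no factorization with weights $g$ within distance $\rho$ of $\zeta_n$ has smaller cost. Then every weak limit point of $(\zeta_n)$ is stable for $(\mu,\nu)$. In particular, under Assumption B,*
$$\limsup_n\mathrm{Gap}(\zeta_n)\le C(d,\Lambda)\,\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y)\,\|g\|_\infty^{2/d}.$$

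The convergence hypothesis holds almost surely for empirical measures.

## 6 Examples

The following examples, verified in Appendix C.8, show the role of each hypothesis. The first is due to Mérigot et al. (2021).

**Proposition 6.** *In each case below there is a fixed pair $(\mu,\nu)$ which admits, for infinitely many $r$, a factorization of the stated type with $\mathrm{Gap}(\zeta)\ge10^{-3}$.*

- *(a) Assumption B holds, $g_k=1/r$, and $\zeta$ is stationary.*
- *(b) Assumption B holds, and $\zeta$ is a local minimum with free weights.*
- *(c) Each measure is uniform on two segments of $\mathbb R^3$, $g_k=1/r$, and $\zeta$ is a local minimum, even with free weights.*
- *(d) The measures have bounded densities, and $\zeta$ is a local minimum under the constraint $g_k=1/r$.*

**Conclusion.** Under Assumption B and with capped weights, the nonconvexity of LOT costs only a constant factor in the approximation error. Every worse point admits descent of first or second order. This is consistent with the observations of Scetbon and Cuturi (2022). Our results describe the landscape, and we do not prove that mirror descent escapes saddle points. The constants are not explicit in $d$, and Proposition 5 gives no rate in $n$. We also leave aside other costs, and the question of whether smooth densities make the cap unnecessary.

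# Supplementary materials

## A Facts from Convex Geometry

We use four classical facts.

**(F1)** (John.) Every convex body $A$ satisfies $z+E\subset A\subset z+dE$ for some point $z$ and ellipsoid $E$.

**(F2)** If a linear form $w$ has oscillation $\omega>0$ on a convex body $A$, then $|A\cap\{w\in I\}|\le d|A||I|/\omega$ for every interval $I$. To see this, compare $A$ with the two cones over its largest section.

**(F3)** Symmetric convex bodies satisfy $|F||P|\le|F+P||F\cap P|$. Indeed $|F||P|=\int_{F+P}|F\cap(z-P)|\,dz$, and the integrand is largest at $z=0$ by Brunn–Minkowski.

**(F4)** If a probability measure on a closed convex set $A$ dominates $\kappa\,\mathrm{Unif}(z+E)$, its barycenter $a$ satisfies $a+\kappa E\subset A$. Indeed $a=\kappa z+(1-\kappa)a'$ with $a'\in A$.

## B On the Sections of the Brenier Potentials

Suppose Assumption B holds. Here implicit constants depend only on $d$ and $\Lambda$. Choose optimal potentials with
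$$u(x)=\max_{y\in\mathcal Y}\big(\langle x,y\rangle-v(y)\big),\qquad v(y)=\max_{x\in\mathcal X}\big(\langle x,y\rangle-u(x)\big).$$
Then $T=\nabla u$, and $\nabla v$ pushes $\nu$ to $\mu$. On $\mathcal X\times\mathcal Y$ put
$$D(x,y)\triangleq u(x)+v(y)-\langle x,y\rangle\ge0,\qquad\Gamma\triangleq\{D=0\}.$$
The function $D$ is Lipschitz and convex in each variable, and $\Gamma$ projects onto both $\mathcal X$ and $\mathcal Y$. We have $\mathrm{Gap}(\zeta)=2\int D\,d\pi_\zeta$ and
$$\langle x-x',y-y'\rangle=D(x,y')+D(x',y)-D(x,y)-D(x',y').\tag{5}$$
Taking $(x,y'),(x',y)\in\Gamma$ shows that $D\le\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y)$. Define the convex bodies
$$S(y,t)\triangleq\{x\in\mathcal X:D(x,y)\le t\},\qquad S'(x,t)\triangleq\{y\in\mathcal Y:D(x,y)\le t\}.$$

The next lemma belongs to the regularity theory of Caffarelli (1992); see also Collins and Tong (2025). We prove the exact form that we use.

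**Lemma 1.** *There is $M=M(d,\Lambda)\ge1$ such that the following hold for $(x_0,y_0)\in\Gamma$, $t>0$, $s\in(0,1]$, $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$. They also hold with the roles of $\mathcal X$ and $\mathcal Y$ exchanged.*

- *(i) $\mu(S(y_0,Kt))\le\Lambda K^d\mu(S(y_0,t))$ for $K\ge1$, and $\mu(S(y_0,t))\asymp\nu(S'(x_0,t))$.*
- *(ii) $|\langle x-x',y-y'\rangle|\le Mt$ if $x,x'\in S(y_0,t)$ and $y,y'\in S'(x_0,t)$.*
- *(iii) $D(x,y)\le M\big(D(x,y')+D(x',y')+D(x',y)\big)$.*
- *(iv) $s^{1+M}D(x,y_0)\le D(x_0+s(x-x_0),y_0)\le s^{1+1/M}D(x,y_0)$.*
- *(v) $|\langle x-x_0,y-y_0\rangle|\le M\big(s^{1/M}D(x,y_0)+D(x_0,y)/s\big)$.*

*Proof of (i) and (ii).* Let $S=S(y_0,t)$. Convexity gives $S(y_0,Kt)-x_0\subset K(S-x_0)$, hence the doubling inequality.

Take $z+E\subset S\subset z+dE$. Let $x\in z+\frac12E$ be a point of differentiability of $u$. The gradient of $D(\cdot,y_0)$ at $x$ is $T(x)-y_0$, and $0\le D(\cdot,y_0)\le t$ on $x+\frac12E$. Hence $|\langle w,T(x)-y_0\rangle|\le4dt$ for all $w\in S-S\subset2dE$. Taking $w=x-x_0$ in (5) gives $D(x_0,T(x))\le4dt$. Thus $T$ maps almost all of $z+\frac12E$ into
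$$Z=\{y\in S'(x_0,4dt):|\langle w,y-y_0\rangle|\le4dt\text{ for all }w\in S-S\}.$$
It follows that $\mu(S)\lesssim\nu(Z)\lesssim\nu(S'(x_0,t))$. Symmetry completes (i). Consequently $|Z|\gtrsim|S'(x_0,4dt)|$. By (F2), each $w\in S-S$ has oscillation $\lesssim t$ on $S'(x_0,4dt)$. This is (ii), with some constant $M_0\ge1$.

*Proof of (iii).* Let $\tau>0$ bound the three terms on the right, and let $s=1/(2M_0)$. Put $x_0=x'+s(x-x')$ and choose $(x_0,y_0)\in\Gamma$. By convexity, $D(x_0,y')\le\tau$ and $D(x_0,y)\le\tau+sD(x,y)$.

Parameterize $[x',x]$ by $[0,1]$. There $D(\cdot,y')$ takes values in $[0,\tau]$, and $D(\cdot,y_0)$ is this function minus a supporting line at $s$. That line is nonnegative at $s$ and has slope at most $\tau/s$ in absolute value. So $D(x,y_0)$ and $D(x',y_0)$ are at most $2\tau/s$. Now (5) and (ii) give
$$D(x,y)\le2\tau+M_0\big(2\tau/s+sD(x,y)\big),$$
and the last term can be absorbed on the left. Fix $M\ge M_0$ for which (iii) holds.

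*Proof of (iv).* Let $x_s=x_0+s(x-x_0)$, choose $(x_s,y_s)\in\Gamma$, and put $F(s)=D(x_s,y_0)$. For almost every $s$,
$$sF'(s)=\langle x_s-x_0,y_s-y_0\rangle=F(s)+D(x_0,y_s).$$
By (iii), $F(s)/M\le D(x_0,y_s)\le MF(s)$. Integrating gives (iv).

*Proof of (v).* By (ii), $s|\langle x-x_0,y-y_0\rangle|\le M(F(s)+D(x_0,y))$. Apply (iv). ∎

## C Proofs

### C.1 Proof of Proposition 2

For fixed $R$ and $g$, the function $G$ is linear in $Q$. Stability along segments therefore shows that $Q$ maximizes $\sum_k\int\langle x,b_k\rangle\,dQ_k$ among splittings of $\mu$ with masses $g$. Kantorovich duality between $\mu$ and $g$ gives affine functions $\ell_k$ such that $Q_k$ is concentrated on $A_k$. The same holds for $R$.

If $a_i\ne a_j$, then $B_i$ and $B_j$ lie on opposite sides of a $\nu$-null hyperplane, so $b_i\ne b_j$. The converse is symmetric. It remains to exclude that $a_i=a_j$ and $b_i=b_j$ for some $i\ne j$.

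In that case put $\theta=g_i/(g_i+g_j)$. Choose functions $h,h'$ bounded by $\min(\theta,1-\theta)$, with zero integrals against $Q_i+Q_j$ and $R_i+R_j$ respectively, such that
$$p=\int x\,h\,d(Q_i+Q_j),\qquad q=\int y\,h'\,d(R_i+R_j)$$
satisfy $\langle p,q\rangle>0$. This is possible because neither measure is carried by a hyperplane. Define $\zeta'$ by splitting $Q_i+Q_j$ in proportions $\theta+h$ and $1-\theta-h$, and $R_i+R_j$ likewise with $h'$. Then
$$G\big(\zeta+s(\zeta'-\zeta)\big)=G(\zeta)+s^2\langle p,q\rangle(1/g_i+1/g_j),$$
which contradicts stability.

The gradients are thus distinct, so the cells overlap only in null sets. This gives $Q_k=\mu|_{A_k}$ and $R_k=\nu|_{B_k}$. Adding $\ell_j(x)\ge\ell_k(x)$ and $\ell_k(x')\ge\ell_j(x')$ gives (2).

Finally, $(T_\#Q_k)_k$ is a competitor for $R$, so $\sum_k\int_{A_k}\langle a_k,T(x)\rangle\,d\mu\le G(\zeta)$. Since $\frac12\mathrm{Gap}(\zeta)=\int\langle x,T(x)\rangle\,d\mu-G(\zeta)$ and $\int_{A_k}(x-a_k)\,d\mu=0$, we obtain (3). ∎

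### C.2 Proof of Proposition 3

The flow $\Phi_s$ of $V$ preserves volume and maps $U$ onto itself. Put
$$Q_l^s=Q_l-m\,\mathrm{vol}|_{A_l\cap U}+m\,\mathrm{vol}|_{\Phi_s(A_l\cap U)},$$
and define $R^s_l$ in the same way from $W$. By (4), this is a factorization $\zeta_s$ with weights $g$. The sets $A_l\cap U$ and $B_l\cap U'$ are bounded and convex, so $\|\zeta_s-\zeta\|_1=O(s)$.

The first moment of $Q_l$ changes by
$$p_l=m\int_{A_l}\Big(sV+\frac{s^2}2(V\cdot\nabla)V\Big)d\mathrm{vol}+O(s^3),$$
and that of $R_l$ by an analogous vector $q_l$. Thus
$$G(\zeta_s)-G(\zeta)=\sum_l\big(\langle p_l,b_l\rangle+\langle a_l,q_l\rangle+\langle p_l,q_l\rangle/g_l\big).$$
We have $\nabla\varphi=b_l$ a.e. on $A_l$. Since $\mathrm{div}\,V=0$,
$$\mathrm{div}\big((V\cdot\nabla)V\big)=\mathrm{tr}\big((\nabla V)^2\big)=\sum_{i,j}\partial_i\partial_j(V_iV_j).$$
Integration by parts gives
$$\sum_l\langle p_l,b_l\rangle=-\frac{ms^2}2\int\varphi\,\mathrm{tr}\big((\nabla V)^2\big)\,d\mathrm{vol}+O(s^3).$$
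Subtracting an affine function from $\varphi$ does not change this integral. The same computation applies to $W$. Stability makes the coefficient of $s^2$ in $G(\zeta_s)-G(\zeta)$ nonpositive, which is the claim. ∎

### C.3 Proof of Proposition 4

Constants here depend only on $d$ and $K$. Dilating $\mu$ multiplies $G$ by a constant and preserves stability, so we take $t=1$.

Let $\|\cdot\|$ and $\|\cdot\|'$ be the Euclidean norms whose unit balls are the ellipsoids given by (F1) for $U$ and $U'$. Each window has diameter at most $2d$ in its own norm. The unit balls have normalized volume $\asymp1$, and $|\langle x,y\rangle|\le\|x\|\,\|y\|'$.

Put $\gamma_l=g_l/m$ for all $l$. For $k\in\mathcal K$ choose ellipsoids with
$$z_k+E_k\subset A_k\cap U\subset z_k+dE_k,\qquad z'_k+F_k\subset B_k\cap U'\subset z'_k+dF_k.$$
By (4), (K2) and (F4), with $\kappa=K^{-1}d^{-d}$,
$$\mathrm{vol}(E_k)\asymp\gamma_k\asymp\mathrm{vol}'(F_k),\qquad a_k+\kappa E_k\subset A_k,\qquad b_k+\kappa F_k\subset B_k.\tag{6}$$
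By (K4), there is $w_k\in E_k$ with $\sup_{\|y\|'\le1}\langle w_k,y\rangle\gtrsim1$. Set
$$\delta_k=\max\{\langle x,y\rangle:x\in E_k,\ y\in F_k\}.$$
Fix a small $\sigma>0$. We prove that, if $h\triangleq\eta^{1/d}\le c\sigma^2$ for a small constant $c$, then
$$\sum_{k\in\mathcal K,\ \delta_k>\sigma}\gamma_k\lesssim\sigma,\qquad\sum_{k\in\mathcal K,\ \delta_k\le\sigma}\gamma_k\lesssim\sigma^{1/3}.\tag{7}$$
Choosing $\sigma$, and then $\eta$, gives the proposition.

**Step 1: cells near the boundary.** Let $\Omega\subset U$ be the convex hull of the sets $A_k\cap U$, $k\in\mathcal K$. Define $\Omega'\subset U'$ similarly. For $j,k\in\mathcal K$ and $x\in A_j\cap U$, (K3) gives
$$(\varphi-\ell_k)(x)=(\ell_j-\ell_k)(x)\le\langle x-z_k,b_j-b_k\rangle\lesssim1.$$
By convexity, $0\le\varphi-\ell_k\lesssim1$ on $\Omega$. Likewise $0\le\psi-\ell'_k\lesssim1$ on $\Omega'$.

Suppose $z_k$ is within $\sigma$ of $\partial\Omega$. It is then within $\sigma$ of a supporting hyperplane. By symmetry of $E_k$, all of $z_k+E_k$ is within $2\sigma$ of that hyperplane, hence of $\partial\Omega$. This boundary layer has volume $\lesssim\sigma$, and the sets $z_k+E_k$ have disjoint interiors. Such indices therefore have total $\gamma$-weight $\lesssim\sigma$. Discard them, together with those for which $z'_k$ is within $\sigma$ of $\partial\Omega'$.

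**Step 2: stability forces near orthogonality.** Fix a remaining $k$. Let $p_1,\dots,p_d$ and $q_1,\dots,q_d$ be principal semi-axes of $E_k$ and $F_k$ in the respective norms, with $p_d$ and $q_d$ the shortest. All have norm at most $d$, and (K1) gives $\|p_d\|,\|q_d\|'\lesssim h$. We claim that
$$|\langle p_i,q_j\rangle|\lesssim h/\sigma\qquad\text{for all }i,j.\tag{8}$$
This yields $\delta_k\le\sigma$ and proves the first half of (7).

The claim is clear if $i=d$ or $j=d$. Otherwise, change the sign of $q_j$ so that $\langle p_i,q_j\rangle\ge0$. Use coordinates $x=z_k+\sum_l\xi_lp_l$, and write $\xi=(\bar\xi,\xi_d)$. Fix two smooth functions depending only on $d$:

- a nonzero $\chi\ge0$ on $\mathbb R^{d-1}$, supported in $\{\|\bar\xi\|_2\le\frac12\}$;
- $\vartheta$ on $\mathbb R$, supported in $[-d-1,d+1]$, with $\vartheta'(0)>0$, $\vartheta'\ge0$ on $[-d,d]$, and $\vartheta'\le0$ outside $[-\frac12,\frac12]$.

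Define
$$V=\alpha\,p_i+\beta\,p_d,\qquad\alpha=\chi(\bar\xi)\vartheta'(\xi_d),\qquad\beta=-\partial_i\chi(\bar\xi)\,\vartheta(\xi_d).$$
This field is divergence-free, and its support has volume $\lesssim\gamma_k$. The trace $\mathrm{tr}((\nabla V)^2)$ can be computed in the coordinates $\xi$, so it is bounded by a constant.

Every point of the support is $x_0+\xi_dp_d$ with $x_0\in z_k+\frac12E_k$ and $|\xi_d|\le d+1$. The ball of radius $\sigma/2$ around $x_0$ lies in $\Omega$, because $x_0$ is the midpoint of $z_k$ and a point of $\Omega$. Since $h\le c\sigma^2$, the support lies in the interior of $\Omega$. The convex function $\varphi-\ell_k$ vanishes at $x_0$ and is $\lesssim1$ on that ball, so it is $\lesssim h/\sigma$ on the support.

Construct $W=\alpha'q_j+\beta'q_d$ in the same way. The right side in Proposition 3 is then $\lesssim\gamma_kh/\sigma$.

For the left side, let $\alpha_l,\beta_l$ be the $\mathrm{vol}$-integrals of $\alpha,\beta$ over $A_l$. Define $\alpha'_l,\beta'_l$ similarly over $B_l$. The set $\{\alpha>0\}$ lies in $z_k+E_k\subset A_k$. The set $\{\alpha<0\}$ lies in $U\setminus(z_k+dE_k)$, which misses $A_k$. Hence $\alpha_k\gtrsim\gamma_k$, and $\alpha_l\le0$ for $l\ne k$. The same holds for $\alpha'$, so
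$$\sum_l\frac{\alpha_l\alpha'_l}{\gamma_l}\langle p_i,q_j\rangle\gtrsim\gamma_k\langle p_i,q_j\rangle.$$
All other terms contain $p_d$ or $q_d$. By (4), $|\alpha'_l|+|\beta'_l|\lesssim\mathrm{vol}'(B_l\cap U')\le\gamma_l$ for every $l$. Also $\sum_l(|\alpha_l|+|\beta_l|)\lesssim\gamma_k$. Those terms therefore total $O(h\gamma_k)$, and (8) follows.

**Step 3: grouping the nearly orthogonal cells.** Let $\mathcal K'=\{k\in\mathcal K:\delta_k\le\sigma\}$, assumed nonempty, and fix $k_0\in\mathcal K'$. By (K3), the convex function $\psi_0=\max_{k\in\mathcal K'}\ell'_k-\ell'_{k_0}$ is $O(1)$-Lipschitz for $\|\cdot\|'$. Define the symmetric convex bodies
$$N(y)=\{v:\|v\|'\le d,\ \psi_0(y+v)+\psi_0(y-v)-2\psi_0(y)\le\sigma\},\qquad N_k=N(b_k).$$
These are analogues of Macbeath regions, and our covering follows the idea of Ewald et al. (1970). Since $\psi_0$ is affine on $B_k$, (6) gives $\kappa F_k\subset N_k$.

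The excess of $\psi_0$ over a supporting affine function at $y$ is at most $\sigma$ on $y+N(y)$. It is therefore at most $\sigma/2$ on $y+\frac12N(y)$. Consequently $y'\in y+\frac14N(y)$ implies $\frac14N(y)\subset N(y')$. Applying this twice gives
$$y'\in y+\tfrac1{16}N(y)\quad\Longrightarrow\quad\tfrac14N(y)\subset N(y')\subset4N(y).\tag{9}$$

Choose a maximal $\mathcal M\subset\mathcal K'$ for which the sets $b_k+\frac1{34}N_k$ are disjoint. Assign each $j\in\mathcal K'$ to some $k\in\mathcal M$ whose set meets its own. Call the resulting groups $\mathcal C_k$, so that $k\in\mathcal C_k$. By (9), each $j\in\mathcal C_k$ satisfies
$$N_j\subset16N_k,\qquad b_j\in b_k+\tfrac12N_k.$$
The affine function $\ell'_j-\ell'_k$ is nonnegative at $b_j$ and at most $\sigma$ on $b_k+N_k$. Hence $|\langle a_j-a_k,v\rangle|\le2\sigma$ for $v\in N_k$. For $i,j\in\mathcal C_k$ it follows that $\langle a_j-a_i,b_j-b_i\rangle\le4\sigma$. Applying (2) to $a_j\pm\kappa w_j\in A_j$ and $a_i\in A_i$ gives
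$$|\langle w_j,b_j-b_i\rangle|\le4\sigma/\kappa\qquad(i,j\in\mathcal C_k).\tag{10}$$

**Step 4: the weight of one group.** Fix $k\in\mathcal M$, and let $\rho_k$ be the inradius of $N_k$ for $\|\cdot\|'$. Put
$$P=\mathrm{conv}\{\pm(b_i-b_k):i\in\mathcal C_k\}+\sigma N_k.$$
For $j\in\mathcal C_k$ we have $P+\kappa F_j\subset18N_k$. By (10) and $\delta_j\le\sigma$, we also have $|\langle w_j,\cdot\rangle|\lesssim\sigma$ on $P+\kappa F_j$. The oscillation of $w_j$ on $N_k$ is $\gtrsim\rho_k$. Thus (F2) gives
$$\mathrm{vol}'(P+\kappa F_j)\lesssim\min(1,\sigma/\rho_k)\,\mathrm{vol}'(N_k).$$
The sets $b_j+(\kappa F_j\cap P)\subset B_j$ have disjoint interiors and lie in $b_k+2P$. So $\sum_{j\in\mathcal C_k}|\kappa F_j\cap P|\le2^d|P|$. By (6) and (F3),
$$\sum_{j\in\mathcal C_k}\gamma_j\lesssim\sum_{j\in\mathcal C_k}\mathrm{vol}'(P+\kappa F_j)\frac{|\kappa F_j\cap P|}{|P|}\lesssim\min(1,\sigma/\rho_k)\,\mathrm{vol}'(N_k).\tag{11}$$

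**Step 5: summing over groups.** The disjoint sets $b_k+\frac1{34}N_k$, $k\in\mathcal M$, lie in a ball of radius $O(1)$. Hence $\sum_{k\in\mathcal M}\mathrm{vol}'(N_k)\lesssim1$. Let $s=\sigma^{2/3}$. By (11), the groups with $\rho_k\ge s$ contribute $\lesssim\sigma^{1/3}$.

Suppose $\rho_k<s$ and $y\in b_k+\frac1{34}N_k$. By (9), $N(y)$ has inradius less than $4s$. Fix a basis $(e_l)$ orthonormal for $\|\cdot\|'$, and put $s'=4\sqrt d\,s$, which is at most $d$ for small $\sigma$. Some $s'e_l$ lies outside $N(y)$, so
$$\psi_0(y+s'e_l)+\psi_0(y-s'e_l)-2\psi_0(y)>\sigma.$$
Along a line parallel to $e_l$, this nonnegative second difference has integral $s'^2$ times the total increase of the slope. That integral is $\lesssim s^2$. By Fubini's theorem and Markov's inequality, the set of all such $y$ has volume $\lesssim s^2/\sigma=\sigma^{1/3}$. By disjointness and (11), the groups with $\rho_k<s$ also contribute $\lesssim\sigma^{1/3}$. This proves (7). ∎

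### C.4 Proof of Theorem 1

Take any sequence of stable factorizations with $\|g\|_\infty\to0$. For each one, draw an index $J$ with law $g$, then $X\sim Q_J/g_J$ and $Y\sim R_J/g_J$. Thus $X\sim\mu$, $Y\sim\nu$, $a_J=\mathbb E[X\mid J]$ and $b_J=\mathbb E[Y\mid J]$. The terms $b_k$ in (3) integrate to zero, so
$$\mathrm{Gap}(\zeta)\le2\big(\mathbb E\|X-a_J\|_2^2\big)^{1/2}\big(\mathbb E\|Y\|_2^2\big)^{1/2}.$$
The variables $\|X-a_J\|_2^2$ are uniformly integrable, by conditional Jensen. It suffices to show that they tend to zero in probability.

Fix $\varepsilon>0$. By Assumption A, there are finitely many closed balls $U$ and $U'$, all satisfying (4) with one $m\in(0,1]$, such that:

- the concentric half-balls of the $U$ cover $\mu$-mass at least $1-\varepsilon$;
- the balls $U'$ cover $\nu$-mass at least $1-\varepsilon$.

For each pair $(U,U')$ take $t=\mathrm{diam}(U)\,\mathrm{diam}(U')$. Consider the event that $X$ is in the half-ball of $U$, that $Y\in U'$, and that $\|X-a_J\|_2\ge\varepsilon$.

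On this event, $[X,a_J]\cap U\subset A_J$ has length at least $\min(\varepsilon,\mathrm{diam}(U)/4)$. So $J$ satisfies (K4) for large $K$. By Markov's inequality, the probability that (K3) fails tends to zero as $K\to\infty$, uniformly along the sequence.

The sets $A_k\cap U$ that violate the first inequality in (K2) have total normalized volume at most $1/(Km)$. By absolute continuity, their $\mu$-mass also tends to zero uniformly as $K\to\infty$. The same holds for $\nu$.

Choose $K$ so that these failure probabilities sum to at most $\varepsilon$ over all pairs. Apply Proposition 4 to each pair, with $\varepsilon$ divided by the number of pairs. Condition (K1) eventually holds for every cell, and then $\mathbb P(\|X-a_J\|_2\ge\varepsilon)\le4\varepsilon$. ∎

### C.5 Proof of Theorem 2

We use Appendix B, and constants depend only on $d$ and $\Lambda$. Replace $A_k,B_k$ by their intersections with $\mathcal X,\mathcal Y$. Put
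$$\mathcal E=\tfrac12\mathrm{Gap}(\zeta)=\int D\,d\pi_\zeta,\qquad\beta_k=\max_{A_k\times B_k}D.$$
The cells have nonempty interior, so $\beta_k>0$ by (5).

**Step 1: $\sum_kg_k\beta_k\lesssim\mathcal E$.** Let $\bar\beta_k$ be the mean of $D$ under $Q_k\otimes R_k/g_k^2$. By Jensen's inequality,
$$D(a_k,b_k)\le g_k^{-1}\int D(x,b_k)\,dQ_k(x)\le\bar\beta_k.$$
By (F1) and (F4), $a_k+E\subset A_k$ for an ellipsoid with $|E|\gtrsim|A_k|$.

Let $x\in A_k$ and $(x,y)\in\Gamma$. Put $s=1/(2M^2)$ and $x'=(1-s)x+sa_k$. Since $x'+sE\subset A_k$, Jensen's inequality gives $D(x',b_k)\lesssim\bar\beta_k$. By convexity and Lemma 1(iii),
$$D(x',y)\le sD(a_k,y)\le sM\big(D(a_k,b_k)+D(x,b_k)\big),$$
$$D(x,b_k)\le M\big(D(x',y)+D(x',b_k)\big).$$
Combining these gives $D(x,b_k)\lesssim\bar\beta_k$. Symmetrically, $D(a_k,\cdot)\lesssim\bar\beta_k$ on $B_k$. A further use of (iii) gives $\beta_k\lesssim\bar\beta_k$, and $\sum_kg_k\bar\beta_k=\mathcal E$.

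**Step 2: long cells carry the excess.** Put
$$\omega_k=\max\{\langle x-a_k,y-b_k\rangle:x\in A_k,\ (x,y)\in\Gamma\},\qquad\tau_k=\max_{A_k}D(\cdot,b_k)\le\beta_k.$$
By (3), $\mathcal E\le\sum_kg_k\omega_k$. By (5) and Lemma 1(iii), $\omega_k\le(1+2M)\tau_k$.

By Step 1, there is a constant $c_0>0$ with $c_0\sum_kg_k\beta_k\le\mathcal E/2$. Let $\mathcal W=\{k:\omega_k\ge c_0\beta_k\}$. Then
$$\mathcal E\lesssim\sum_{k\in\mathcal W}g_k\beta_k,\qquad\tau_k\asymp\beta_k\quad(k\in\mathcal W).\tag{12}$$

**Step 3: a long cell is not isolated.** We show that there is a constant $\theta\in(0,1)$ with the following property. For every $k\in\mathcal W$ there is $(x_k,y_k)\in\Gamma$ with $D(x_k,b_k)\le\beta_k$ and
$$A_j\cap S(y_k,\theta\beta_k)\ne\emptyset\quad\Longrightarrow\quad\beta_j>\theta\beta_k.\tag{13}$$
The argument adapts the use of monotonicity in $L^\infty$ transport estimates (Bouchitté et al., 2007).

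Take $x\in A_k$ attaining $\tau_k$, and $(x^*,b_k)\in\Gamma$. Put $x_k=(x+x^*)/2$ and choose $(x_k,y_k)\in\Gamma$. Then $D(x_k,b_k)\le\beta_k$ and $D(x,y_k)\le2M\beta_k$. By (5) and Lemma 1(iv),
$$\langle x_k-x,y_k-b_k\rangle=-\langle x_k-x^*,y_k-b_k\rangle\le-D(x_k,b_k)\le-2^{-1-M}\tau_k\le-c\beta_k.$$

Suppose that $x'\in A_j\cap S(y_k,\theta\beta_k)$ and $\beta_j\le\theta\beta_k$. Then $D(x_k,b_j)\le2M\theta\beta_k$. By (2),
$$\begin{aligned}0\le\langle x'-x,b_j-b_k\rangle={}&\langle x_k-x,y_k-b_k\rangle+\langle x_k-x,b_j-y_k\rangle\\&+\langle x'-x_k,y_k-b_k\rangle+\langle x'-x_k,b_j-y_k\rangle.\end{aligned}$$
By Lemma 1(v) and its symmetric version, each of the last three terms is $\lesssim(s^{1/M}+\theta/s)\beta_k$ for any $s\in(0,1]$. Choosing $s$ small, and then $\theta$, gives a contradiction.

**Step 4: a good-$\lambda$ inequality.** For $t\in2^{\mathbb Z}$ let $\mathcal W_t=\{k\in\mathcal W:t<\beta_k\le2t\}$. Choose a maximal $\mathcal M_t\subset\mathcal W_t$ for which the sections $S(y_l,\theta t)$ are disjoint. By (13),
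$$\sum_{l\in\mathcal M_t}\mu(S(y_l,\theta t))\le\sum_{j:\ \beta_j>\theta t}g_j.\tag{14}$$

Assign each $k\in\mathcal W_t$ to some $l\in\mathcal M_t$ such that $S(y_k,\theta t)$ and $S(y_l,\theta t)$ share a point $x''$. Consecutive points of the chain $b_k,x_k,y_k,x'',y_l,x_l$ have $D\le2t$. Extend this chain by at most three links and iterate Lemma 1(iii). This gives a constant $C_1\ge1$ such that
$$U_l=S(y_l,C_1t),\qquad U'_l=S'(x_l,C_1t)$$
satisfy $A_k\subset U_l$, $B_k\subset U'_l$, and
$$y\in U'_l,\quad S(y,\beta_k)\subset U_l\qquad\text{whenever }x\in A_k,\ (x,y)\in\Gamma.\tag{15}$$

Apply Proposition 4 to $U_l,U'_l$, with $m_l=\min(\mu(U_l),\nu(U'_l))/\Lambda$ and with the bound $MC_1t$ from Lemma 1(ii). Lemma 1(i) gives $m_l\asymp\mu(U_l)\asymp\nu(U'_l)$. Hence the cells assigned to $l$ satisfy (K2) and (K3) with a constant $K$. They satisfy (K4) because $\omega_k\ge c_0t$ and (15) holds.

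Given $\varepsilon>0$, take the corresponding $\eta$. Call such a cell *light* if $g_k\le\eta m_l$, and *heavy* otherwise. Proposition 4, doubling and (14) yield
$$\sum_{k\in\mathcal W_t\text{ light}}g_k\le\varepsilon\sum_{l\in\mathcal M_t}m_l\lesssim\varepsilon\sum_{j:\ \beta_j>\theta t}g_j.$$
Multiply by $2t$ and sum over $t$. By Step 1,
$$\sum_{k\text{ light}}g_k\beta_k\lesssim\varepsilon\sum_jg_j\beta_j\lesssim\varepsilon\,\mathcal E,$$
with constants independent of $\varepsilon$. Fix $\varepsilon=\varepsilon(d,\Lambda)$ small enough to absorb this term in (12). Using (15), we obtain
$$\mathcal E\lesssim\sum_{k\text{ heavy}}g_k\beta_k,\qquad\mu\big(S(T(x),\beta_k)\big)\le C_2g_k\quad\text{for heavy }k\text{ and a.e. }x\in A_k.\tag{16}$$

**Step 5: conclusion.** Put $h_k=(2\Lambda C_2g_k)^{1/d}$. Let $k$ be heavy and $h_k\le h\le1$. By (16), $S(T(x),\beta_k)$ occupies at most half the volume of $x+h(\mathcal X-x)\subset\mathcal X$. Therefore
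$$\beta_k\le\frac2{|\mathcal X|}\int_{\mathcal X}D\big(x+h(z-x),T(x)\big)\,dz\qquad\text{for a.e. }x\in A_k.\tag{17}$$
Write $\Delta=\mathrm{diam}(\mathcal X)\,\mathrm{diam}(\mathcal Y)$.

If $T$ is $L$-Lipschitz, (17) gives $\beta_k\le L\,\mathrm{diam}(\mathcal X)^2h_k^2$. This also holds when $h_k>1$, because $\beta_k\le\Delta\le L\,\mathrm{diam}(\mathcal X)^2$. With (16), this proves the second bound.

For the first bound let $h=\max_kh_k$. Since $\mathcal E\le\Delta$, we may assume $h\le1$. By (5), $D(x+hw,T(x))\le h\langle w,T(x+hw)-T(x)\rangle$. So (16) and (17) give
$$\mathcal E\lesssim\frac h{|\mathcal X|^2}\int_{\mathcal X-\mathcal X}\int_{\mathcal X\cap(\mathcal X-w)}\langle w,T(x+hw)-T(x)\rangle\,dx\,dw.$$
Fix $w$ and a chord $\{x_0+sw:0\le s\le\lambda\}$ of $\mathcal X$. Only chords with $\lambda\ge1$ contribute. On almost every chord, $H(s)=\langle w,T(x_0+sw)\rangle$ is nondecreasing with oscillation at most $\Delta$. Hence
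$$\int_0^{\lambda-1}\big(H(s+h)-H(s)\big)\,ds\le h\Delta\le h\Delta\lambda.$$
The inner integral is thus at most $h\Delta|\mathcal X|$. By (F1), $|\mathcal X-\mathcal X|\le(2d)^d|\mathcal X|$. We conclude that $\mathcal E\lesssim\Delta h^2\lesssim\Delta\|g\|_\infty^{2/d}$. ∎

### C.6 Proof of Proposition 1

Let $\gamma$ be the standard Gaussian measure. Fathi (2018) proved that
$$\mathrm{OT}(\alpha,\beta)\le2\,\mathrm{KL}(\alpha\,|\,\gamma)+2\,\mathrm{KL}(\beta\,|\,\gamma)$$
for probability measures $\alpha,\beta$ on $\mathbb R^d$ with $\alpha$ centered. Let $\mathsf M(\alpha,\beta)$ be the maximum of $\int\langle x,y\rangle\,d\pi$ over couplings, and let $\mathsf H$ be the sum of the two differential entropies. The inequality reads $\mathsf M\ge\mathsf H-d\log2\pi$. Applying it after dilating $\alpha$ by $2\pi e^{1-\mathsf H/d}$ gives
$$\mathsf M(\alpha,\beta)\ge\frac d{2\pi e}\,e^{\mathsf H/d}.$$

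Let $\alpha_k,\beta_k$ be the centered versions of $Q_k/g_k$ and $R_k/g_k$. For this pair, $e^{\mathsf H}\ge g_k^2/(\|f_\mu\|_\infty\|f_\nu\|_\infty)$. Replacing each product block of $\pi_\zeta$ by an optimal coupling of its marginals shows that $\mathrm{Gap}(\zeta)\ge2\sum_kg_k\mathsf M(\alpha_k,\beta_k)$. This is the first inequality. The second is Jensen's. ∎

### C.7 Proof of Proposition 5

Pass to a subsequence with $\zeta_n\to\zeta$ weakly, so that $G(\zeta_n)\to G(\zeta)$. Let $\zeta'$ have weights $g$ and satisfy $\|\zeta'-\zeta\|_1<\rho$.

At each $x$, couple the label distributions $(dQ_i/d\mu)_i$ and $(dQ'_i/d\mu)_i$ maximally. This gives a measurable stochastic matrix $p(x)$ with
$$Q'_j=\sum_ip_{ij}Q_i,\qquad2\sum_i\int(1-p_{ii})\,dQ_i=\sum_i\|Q'_i-Q_i\|_{\mathrm{TV}}.$$
Approximate $p$ within $\varepsilon$ in $L^1(\mu)$ by a continuous stochastic matrix $\tilde p$, and put $Q'_{n,j}=\sum_i\tilde p_{ij}Q_{n,i}$. For large $n$, the masses and first moments of these measures are within $O(\varepsilon)$ of those of $Q'_j$. Their total distance to $Q_n$ is at most
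$$2\sum_i\int(1-\tilde p_{ii})\,dQ_{n,i}\le\sum_i\|Q'_i-Q_i\|_{\mathrm{TV}}+O(\varepsilon).$$

Move $O(\varepsilon)$ mass between blocks to restore the weights $g$, and treat $R'$ in the same way. For small $\varepsilon$ the result is within distance $\rho$ of $\zeta_n$. Minimality of $\zeta_n$ gives $G(\zeta')\le G(\zeta)+O(\varepsilon)$. So $\zeta$ is a local minimum at fixed $g$, hence stable. The last assertion follows from weak compactness, Theorem 2 and $\mathrm{OT}(\mu_n,\nu_n)\to\mathrm{OT}(\mu,\nu)$. ∎

### C.8 Proof of Proposition 6

**(a)** Take $\mu=\nu=\mathrm{Unif}([0,1]^2)$, and let $Q=R$ be the partition into $r$ equal vertical strips. The strips are the Voronoi cells of their barycenters, so $\zeta$ is stationary. The second coordinate alone contributes $1/6$ to the cost.

**(b)** Let $\mu=\nu$ have density on $[0,1]$ proportional to $1+1000\sum_{j\ge0}\mathbf 1_{10^{-j}[0.9,1]}$. Minimize the $k$-means energy $e(z)=\int\min_j|x-z_j|^2\,d\mu$ over the box $\prod_{j=0}^{r-1}10^{-j}[\frac12,\frac32]$.

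For $z$ in the box, measure the $j$-th Voronoi cell in units of $10^{-j}$. Its right end lies in $[2.75,8.25]$, or equals $1$ if $j=0$. Its left end lies in $[0.275,0.825]$, or equals $0$ if $j=r-1$. So it contains the $j$-th bump and meets no other, except that the last cell contains all smaller bumps.

The bumps in a cell have unnormalized mass at least $100$ and barycenter in $[0.86,0.95]$. The background has mass at most $8.25$ and first moment at most $35$. The barycenter of the cell therefore lies in $[0.79,1.3]$.

Thus a Lloyd step maps the box into its interior. This step strictly decreases $e$ except at its fixed points, so the minimizer $z^*$ is an interior fixed point. Let $Q=R$ be its Voronoi partition, whose cost is $2e(z^*)$. Any nearby factorization has its barycenters in the box, and its cost is
$$\sum_k\Big(\int|x-a_k|^2dQ_k+\int|y-b_k|^2dR_k+g_k|a_k-b_k|^2\Big)\ge e(a)+e(b)\ge2e(z^*).$$
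The interval $[0.9,1]$ has mass above $0.8$ and lies in one cell. Hence the gap is at least $2\cdot0.8\cdot0.1^2/12>10^{-3}$.

**(c)** Let $h=1/4$, and let $s$ range over $[-1,1]$. Take $\mu$ uniform on the segments $(s,0,h)$ and $(0,s,-h)$. Take $\nu$ uniform on $(0,s,h)$ and $(s,0,-h)$. Matching parallel segments gives $\mathrm{OT}(\mu,\nu)\le4h^2=1/4$.

For even $r$, let half of the blocks be uniform on the two upper segments, and half uniform on the two lower segments, all with weight $1/r$. The cost is $2/3$ and $G=h^2$.

Consider an upper block of a nearby factorization, with barycenters $a,b$. Let $\epsilon,\epsilon'$ be the fractions of its source and target masses on the lower segments. Then $|a^{(2)}|\le\epsilon$ and $|b^{(1)}|\le\epsilon'$. In a small neighborhood we also have $|a^{(1)}|,|b^{(2)}|\le h^2$ and $\epsilon,\epsilon'\le1/4$. Hence
$$\langle a,b\rangle\le h^2(\epsilon+\epsilon')+h^2(1-2\epsilon)(1-2\epsilon')\le h^2.$$
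Lower blocks are symmetric, so $G\le h^2$ throughout the neighborhood.

**(d)** Let $\mu=\nu$ be uniform on $F\times[0,1]$, where $F$ is a symmetric Cantor set of positive measure. For $r=2^n$, let $Q=R$ be the partition into strips over the intervals of generation $n$. The gap is at least $1/6$.

Choose affine functions $\ell_k$ with gradients $b_k$ whose interfaces lie inside the gaps between these intervals. Then $\max_j\ell_j-\ell_k\ge c_n>0$ on the part of the support outside the $k$-th strip. For a perturbation with the same weights, the linear part of the change in $G$ is therefore at most $-\frac12c_n\|\zeta'-\zeta\|_1$. The bilinear part is $O(\|\zeta'-\zeta\|_1^2)$, so $\zeta$ is a strict local minimum. ∎
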